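# Exact Small-Noise Accuracy of the Finite-time Stable Pose Estimator on TSE(3): A 4/3 Barrier and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-time stable pose estimator (FTS-PE) of Hashkavaei, Dongare, Srinivasu and Sanyal has a free Hölder parameter $p\in\,]1,2[$. This work determines which value of $p$ best rejects small bounded noise, in continuous time and with both velocities measured. Let $\epsilon$ bound the velocity noise and $\rho$ the point cloud noise. For almost every initial state, any $\eta>0$ and all sufficiently small $\epsilon,\rho$, the attitude and position errors of every solution are at most $(1+\eta)\Gamma\epsilon^{a}+C\rho$ after a finite time, where $a=p^2/(3p^2-6p+4)$. The constants $\Gamma$ are explicit and sharp. The exponent $a$ never exceeds $4/3$, and equals $4/3$ only at $p=4/3$. The barrier comes from a singular term in the estimator, which also lets arbitrarily small point cloud noise cause finite escape near an undesired equilibrium. Integrating different variables removes this term and leaves almost all noise-free trajectories unchanged. The sharp exponent then becomes $p/(2-p)$, which is unbounded. The price is a greater sensitivity of the velocity estimate to point cloud noise, which is shown to be unavoidable in order of magnitude.

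*Keywords:* finite-time stability, pose estimation, point cloud sensors, measurement noise, singular perturbation, almost global convergence.

## 1 Introduction

Autonomous vehicles that operate without satellite navigation must estimate their pose from onboard sensors. Observers designed on the groups SO(3) and SE(3), such as those of Mahony et al. (2008) and Izadi and Sanyal (2016), do this without coordinate singularities. Observers with fractional powers of the residuals can also converge in finite time. Examples are the attitude estimator of Hamrah et al. (2021), the extended state observer of Wang et al. (2024), and the finite-time stable pose estimator (FTS-PE) of Hashkavaei et al. (2026).

Noise rejection is a main reason for using fractional powers. Bhat and Bernstein (2000) showed that the ultimate bound of a finite-time stable system can be of higher order than the perturbation. For example, $\dot x=-|x|^{\gamma-1}x+d$ with $|d|\le\epsilon$ has ultimate bound $\epsilon^{1/\gamma}$, whose order improves as $\gamma$ decreases. Such orders are usually derived from weighted homogeneity (Bernuau et al., 2013; Levant and Livne, 2016). The closest analysis known to us is that of Levant et al. (2013), who computed the asymptotic accuracy of nonsingular terminal sliding modes. On SO(3), Berkane and Tayebi (2016) proved local input-to-state stability of complementary filters.

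These results do not give the accuracy of the FTS-PE. It applies the power $\gamma=2/p-1$ twice, so it is not homogeneous. It also contains the derivative of a fractional power, which is unbounded near zero residual, as in classical terminal sliding mode control (see Feng et al., 2002). This term cancels in the noise-free analysis, but it does not cancel when there is noise. The robustness analysis of Hashkavaei et al. (2026) omits this effect, as explained in Remark 2.

This work asks which $p$ makes the FTS-PE most accurate as the noise bound tends to zero. The results are as follows.

1. The worst-case pose error under velocity noise of size $\epsilon$ is asymptotic to an explicit constant times $\epsilon^{1/(1-\gamma+\gamma^2)}$. The best order is $\epsilon^{4/3}$, at $p=4/3$.
2. The bounds hold uniformly on compact subsets of an open, full-measure set of initial states. Small point cloud noise adds only a linear term.
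3. Near an undesired equilibrium, arbitrarily small point cloud noise can cause finite escape.
4. A nonsingular realization of the same estimator has no finite escape and attains the order $\epsilon^{1/\gamma}$, again with exact constants.

Section 2 fixes notation, and Section 3 gives the measurement model and the estimator. Section 4 proves one local lemma and one global lemma. The main result is in Section 5. Section 6 treats finite escape and the nonsingular realization. Section 7 compares the two realizations, and Section 8 concludes.

## 2 Mathematical Preliminaries

Euclidean and induced norms are denoted $|\cdot|$, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis of $\mathbb R^3$. The cross product matrix of $x$ is $x^\times$, and $\operatorname{vex}(x^\times)=x$. Measure on SO(3) means Haar measure. For $p\in\,]1,2[$, define

$$\gamma=\frac2p-1,\qquad \beta=1-\gamma+\gamma^2=\frac{3p^2-6p+4}{p^2}.$$

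The identities $\beta-\gamma=(1-\gamma)^2$ and $2\beta-1-\beta\gamma=(1-\gamma)^3$ give

$$0<\gamma<\beta<1,\qquad \beta+\gamma-1=\gamma^2<\beta\gamma<2\beta-1. \tag{1}$$

Let $z(x)=|x|^{\gamma-1}x$, with $z(0)=0$. We use the standard fact that, for $0<a<1$, the map $x\mapsto|x|^{a-1}x$ is $a$-Hölder with constant at most 2. For $\mu\ge0$, define

$$G(\sigma)=\ell^{\gamma-1}\Big(I-(1-\gamma)\frac{\sigma\sigma^{\mathrm T}}{\ell^2}\Big),\qquad \ell=\max(|\sigma|,\mu).$$

This matrix is symmetric and satisfies

$$\gamma\ell^{\gamma-1}I\le G(\sigma)\le\ell^{\gamma-1}I. \tag{2}$$

For nonzero $\sigma$ with $|\sigma|\ge\mu$, it is the Jacobian of $z$, and $G(\sigma)\sigma=\gamma z(\sigma)$. The parameter $\mu$ models a guard against division by zero. Integrating (2) along a segment, with $\mu=0$, gives

$$(x-x')^{\mathrm T}\big(z(x)-z(x')\big)\ge\gamma|x-x'|^2\qquad\text{for }|x|,|x'|\le1. \tag{3}$$

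Let $K=\operatorname{diag}(k_1,k_2,k_3)$ with $k_1>k_2>k_3\ge1$. For $Q\in\mathrm{SO}(3)$, set

$$s_K(Q)=\operatorname{vex}(KQ-Q^{\mathrm T}K),\qquad J_K(Q)=\operatorname{tr}(KQ)I-Q^{\mathrm T}K.$$

Along $\dot Q=Q\omega^\times$ we have $\frac{d}{dt}\operatorname{tr}(K-KQ)=s_K^{\mathrm T}\omega$ and $\dot s_K=J_K\omega$. The zeros of $s_K$ are $I$ and the half-turns about the three axes $\mathbf e_i$ (Hashkavaei et al., 2026, Lemmas 1 and 2). At each zero, $J_K$ is diagonal and invertible. At the half-turn about $\mathbf e_i$ its $i$-th diagonal entry is negative, while

$$J_K(I)=\operatorname{diag}(k_2+k_3,\ k_1+k_3,\ k_1+k_2).$$

## 3 Pose Estimation from Noisy Measurements

### 3.1 Measurement Model

The pose $\mathrm g=(R,b)$ obeys $\dot R=R\Omega^\times$, $\dot b=R\nu$, or briefly $\dot{\mathrm g}=\mathrm g\xi^\vee$, where $\xi=(\Omega,\nu)$ is locally bounded. A fixed finite set of non-coplanar points $q_i$, with centroid $\bar q$, is observed. Their body-frame positions are $a_i=R^{\mathrm T}(q_i-b)$, with centroid $\bar a$. The measurements are $a_i^m$ and $\xi^m=\xi+(\delta_\Omega,\delta_\nu)$. The noise signals are measurable functions of time with

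$$|\delta_\Omega|\le\epsilon_1,\qquad|\delta_\nu+\delta_\Omega\times\bar a|\le\epsilon_2,\qquad|a_i^m-a_i|\le\rho. \tag{4}$$

Thus $\epsilon_2$ bounds the translational velocity noise referred to the centroid.

Let $D$ and $E^m$ have columns $q_i-q_j$ and $a_i^m-a_j^m$, and let $L=K(DD^{\mathrm T})^{-1}D(E^m)^{\mathrm T}$. For an estimate $\hat{\mathrm g}=(\hat R,\hat b)$, the estimator computes

$$s=\operatorname{vex}(L\hat R^{\mathrm T}-\hat RL^{\mathrm T}),\quad J=\operatorname{tr}(L\hat R^{\mathrm T})I-\hat RL^{\mathrm T},\quad y^m=\bar q-\hat R\bar a^m-\hat b.$$

The true errors are $h=\mathrm g\hat{\mathrm g}^{-1}$, $Q=R\hat R^{\mathrm T}$ and $y=b-\hat b+(R-\hat R)\bar a$. Since $L\hat R^{\mathrm T}=KQ+O(\rho)$, we have, uniformly in the state,

$$s=s_K(Q)+O(\rho),\qquad J=J_K(Q)+O(\rho),\qquad|y^m-y|\le\rho. \tag{5}$$

### 3.2 The Estimator and Its Error Dynamics

Fix positive gains $k_p,\kappa,k_\omega,k_\upsilon,\alpha_1,\alpha_2$. The FTS-PE has an internal state $\varphi=(\omega,\upsilon)$. In terms of $u=\upsilon+\omega\times\bar q$, its equations are

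$$\dot\omega=-k_ps-k_\omega z\big(\omega+\alpha_1z(s)\big)-\alpha_1G(s)J\omega, \tag{6}$$

$$\dot u=-k_p\kappa y^m-k_\upsilon z\big(u+\alpha_2z(y^m)\big)-\alpha_2G(y^m)(u-\omega\times y^m), \tag{7}$$

$$\dot{\hat{\mathrm g}}=\hat{\mathrm g}\hat\xi^\vee,\qquad\hat\xi=(\hat\Omega,\hat\nu)=\xi^m-\big(\hat R^{\mathrm T}\omega,\ \hat R^{\mathrm T}(\upsilon+\omega\times\hat b)\big). \tag{8}$$

For $\mu=0$ this is the estimator in Theorem 1 of Hashkavaei et al. (2026). Differentiating $Q$ and $y$, with $\dot{\bar a}=-\Omega\times\bar a-\nu$, gives

$$\dot Q=Q(\omega-d_1)^\times,\qquad\dot y=u-\omega\times y-d_2, \tag{9}$$

where $d_1=\hat R\delta_\Omega$ and $d_2=\hat R(\delta_\nu+\delta_\Omega\times\bar a)$. Hence $|d_i|\le\epsilon_i$.

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. If $\mu=0$, a product $G(0)w$ is defined only for $w=0$, and is then zero. If $\mu>0$, continuity and linear growth, first in $\omega$ and then in $(y,u)$, give solutions for all $t\ge0$. For $\mu=0$, existence through a zero residual under arbitrary noise is not claimed, and our bounds apply to every solution on its interval of existence.

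The pose errors are measured by the principal angle $\mathcal E_1$ of $Q$ and by $\mathcal E_2=|y|$. The velocity errors are measured by

$$\mathcal W_1=|\Omega-\hat\Omega|=|\omega-d_1|,\qquad\mathcal W_2=|\nu-\hat\nu+(\Omega-\hat\Omega)\times\bar a|=|u-\omega\times y-d_2|.$$

## 4 Preliminary Results on the Error Dynamics

### 4.1 Reduction to a First-order Equation

The attitude and position errors have a common local form, which we call a *channel*. It has a state $(x,v)\in\mathbb R^6$, positive gains $\alpha,k$, and a constant diagonal matrix $\Lambda>0$ with extreme eigenvalues $\lambda_-\le\lambda_+$. While $|x|\le1$, there are signals $d,\sigma,A$ with $|d|\le\epsilon$ and

$$|\dot x-v+d|\le C_0(1+|v|)|x|,\quad|\sigma-\Lambda x|\le C_0(|x|^2+\rho),\quad|A-\Lambda|\le C_0(|x|+\rho), \tag{10}$$

$$\big|\dot v+\alpha G(\sigma)Av+kz\big(v+\alpha z(\sigma)\big)\big|\le C_0|\sigma|^\gamma. \tag{11}$$

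Assume $\epsilon_1,\epsilon_2,\rho\le1$. By (5)–(9), the following are channels.

- **Attitude:** $Q=\exp(x^\times)$, $v=\omega$, $\sigma=s$, $A=J$, $\Lambda=J_K(I)$, $d=d_1$ and $(\alpha,k)=(\alpha_1,k_\omega)$.
- **Position:** $x=y$, $v=u$, $\sigma=y^m$, $A=\Lambda=I$, $d=d_2$ and $(\alpha,k)=(\alpha_2,k_\upsilon)$. Here $C_0$ depends on a bound for $|\omega|$, and we use $|G(\sigma)(\omega\times\sigma)|\le|\omega||\sigma|^\gamma$.

Define

$$c=\frac{k\alpha^{\gamma-1}}{\gamma},\qquad c_*=c\lambda_+^{\beta-1},\qquad f(x)=-c|\Lambda x|^{\beta-1}x,\qquad f(0)=0.$$

The singular term in (11) damps $v$ strongly. The next lemma shows that it forces $v$ to follow $f(x)$, which has degree $\beta$ rather than $\gamma$. The idea is that of singular perturbation theory (Khalil, 2002). Its smoothness hypotheses fail here, so we argue directly.

**Lemma 1.** *Consider a channel, and let $\eta\in\,]0,1/8]$. There are $\theta,\bar r\in\,]0,1]$ and, for each $r_0\in\,]0,\bar r]$, an open neighborhood $\mathcal U(r_0)$ of the origin with the following property. Suppose that*

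$$0<r_*\le r_0,\qquad\epsilon\le(1-4\eta)c_*r_*^\beta,\qquad\mu\le\rho\le\theta r_*.$$

*Let $r(t)$ start at $r_0$, obey $\dot r=-\eta c_*r^\beta$ until it reaches $r_*$, and then stay constant. Then every solution starting in $\mathcal U(r_0)$ satisfies*

$$|x|\le r,\qquad|v-f(x)|\le\eta c_*r^\beta,\qquad|\dot x-f(x)+d|\le2\eta c_*r^\beta. \tag{12}$$

Since $\beta<1$, the time at which $r$ reaches $r_*$ is bounded independently of $r_*$.

**Proof.** We choose $\theta$ first, and then $\bar r\le\theta$. Constants $C$ and $c_1>0$ depend only on $\eta$ and the channel constants, while $C_\theta$ may also depend on $\theta$. Define

$$\tilde f(x,r)=-c\max(|\Lambda x|,\theta r)^{\beta-1}x,\qquad e=v-\tilde f(x,r),\qquad Y=(e^{\mathrm T}\Lambda e)^{1/2}.$$

Then $|\tilde f-f|\le C(\theta r)^\beta$, and $\tilde f$ is locally Lipschitz in $(x,r)$ with constant $C_\theta r^{\beta-1}$. Put $\eta'=\frac12\eta c_*\sqrt{\lambda_-}$ and consider the moving region

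$$|x|<r,\qquad Y<\eta'r^\beta. \tag{13}$$

Let $\mathcal U(r_0)$ be this region at $t=0$. For small $\theta$ and $\bar r$, (10) and (13) imply (12). They also imply that $A$ is invertible and that

$$|v|+|\dot x|+|\dot r|\le Cr^\beta,\quad|\sigma-\Lambda x|\le C\theta r,\quad|A-\Lambda|\le C\theta,\quad\ell\le Cr. \tag{14}$$

It remains to show that neither inequality in (13) can be the first to fail.

*The bound on $|x|$.* Since $x^{\mathrm T}f(x)\le-c_*|x|^{1+\beta}$, (12) gives

$$\tfrac{d}{dt}|x|\le-c_*|x|^\beta+(1-2\eta)c_*r^\beta.$$

This is less than $\dot r$ whenever $|x|^\beta>(1-\eta)r^\beta$. Hence $|x|-r$ cannot rise to zero.

*The bound on $Y$.* Consider times at which $Y\ge\frac12\eta'r^\beta$. At almost all such times $\ell>0$. Indeed, $\ell=0$ requires $\sigma=v=0$, and then (14) gives $|e|=|\tilde f|\le C(\theta r)^\beta$, which is impossible for small $\theta$. Set

$$F(\sigma)=-c|\sigma|^{\beta-1}\sigma,\qquad w=-\frac k\alpha\,G(\sigma)^{-1}z\big(\alpha z(\sigma)\big).$$

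Note that $F(\Lambda x)=\Lambda f(x)$. If $|\sigma|\ge\mu$, then $w=F(\sigma)$, because $G(\sigma)\sigma=\gamma z(\sigma)$. Otherwise both vectors have norm at most $c\mu^\beta$. In either case $|w-F(\sigma)|\le2c(\theta r)^\beta$.

By (11) and the Hölder continuity of $z$,

$$\dot v=-\alpha G(\sigma)(Av-w)+n_0,\qquad|n_0|\le C_0|\sigma|^\gamma+2k|v|^\gamma\le Cr^{\beta\gamma}.$$

Further, $Av-w=\Lambda e+n_1$, where

$$n_1=(A-\Lambda)v+\Lambda(\tilde f-f)+\big(F(\Lambda x)-F(\sigma)\big)+\big(F(\sigma)-w\big).$$

Each of these four terms has norm at most $C(\theta r)^\beta$. Also $|\frac d{dt}\tilde f|\le C_\theta r^{2\beta-1}$. Using (1), we obtain

$$\dot e=-\alpha G(\sigma)(\Lambda e+n_1)+n_2,\qquad|n_2|\le C_\theta r^{\beta\gamma}.$$

Since $|\Lambda e|\ge\sqrt{\lambda_-}\,Y$, we can fix $\theta$ so that $|n_1|\le\frac\gamma2|\Lambda e|$ at the times considered. Now $Y\dot Y=(\Lambda e)^{\mathrm T}\dot e$, so (1), (2) and (14) give

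$$\dot Y\le-\tfrac12\alpha\gamma\lambda_-\ell^{\gamma-1}Y+\sqrt{\lambda_+}\,|n_2|\le-c_1r^{\gamma^2}+C_\theta r^{\beta\gamma}.$$

On the other hand, $\frac d{dt}(\eta'r^\beta)\ge-Cr^{2\beta-1}$. By (1), $\gamma^2$ is the smallest of these three exponents. For small $\bar r$, the function $Y-\eta'r^\beta$ therefore decreases at the times considered, and it cannot rise to zero. ∎

### 4.2 Noise-free Trajectories

Define $\Psi=\omega+\alpha_1z(s)$ and $\Phi=u+\alpha_2z(y^m)$. Without noise, with $\mu=0$ and at nonzero residuals, (6)–(9) become

$$\dot Q=Q\big(\Psi-\alpha_1z(s)\big)^\times,\qquad\dot\Psi=-k_ps-k_\omega z(\Psi),\qquad s=s_K(Q), \tag{15}$$

$$\dot y=\Phi-\alpha_2z(y)-\omega\times y,\qquad\dot\Phi=-k_p\kappa y-k_\upsilon z(\Phi). \tag{16}$$

These equations are not Lipschitz at their equilibria, so the stable manifold theorem does not apply. We also need trajectories to avoid the singularities of (6) and (7) during the transient. The next lemma settles both points. Its proof uses a volume argument in the spirit of Aizenman (1978) and the indefinite quadratic forms familiar from hyperbolic dynamics (Lewowicz, 1980).

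**Lemma 2.** *For almost every initial state of (15), there is $\tau\in\,]0,\infty]$ such that $s\ne0$ and $\Psi\ne0$ on $[0,\tau[$, and $(Q,\Psi)\to(I,0)$ as $t\to\tau$. If $\tau<\infty$, the solution then stays at $(I,0)$. For each bounded continuous $\omega(\cdot)$, the same holds for (16), with $(y,\Phi)$ in place of $(s,\Psi)$ and limit $(0,0)$.*

**Proof.** Let $\mathcal V=k_p\operatorname{tr}(K-KQ)+\frac12|\Psi|^2$. Along (15),

$$\dot{\mathcal V}=-k_p\alpha_1|s|^{1+\gamma}-k_\omega|\Psi|^{1+\gamma}.$$

Solutions are therefore bounded, and none leaves $(I,0)$. By Barbalat's lemma, each tends to one of the four equilibria. Let $Z=\{s=0\}\cup\{\Psi=0\}$, which is a finite union of submanifolds of codimension three. Off $Z$ the vector field is smooth. For an initial state outside $Z$, let $\tau$ be the first time at which the solution reaches $Z$.

*Step 1: almost no solution first reaches $Z$ at a non-equilibrium point.* At such a point, either $s=0$ and $\dot s=J_K\Psi\ne0$, or $\Psi=0$ and $\dot\Psi=-k_ps\ne0$. The vanishing quantity is thus bounded below by a positive multiple of $\tau-t$. The divergence of the vector field is at most $C(|s|^{\gamma-1}+|\Psi|^{\gamma-1})$ in absolute value, so it is integrable on $[0,\tau[$.

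The initial state therefore belongs to one of the sets

$$S_n=\Big\{\mathcal V\le n,\ \ \tau\le n,\ \ \int_0^\tau|\operatorname{div}|\,dt\le n\Big\},\qquad n\in\mathbb N.$$

For small $\Delta>0$, split $S_n$ into the parts on which $j\Delta<\tau\le(j+1)\Delta$. The flow for time $j\Delta$ maps the $j$-th part injectively, with Jacobian at least $\exp(-n)$, to points of $\{\mathcal V\le n\}$ within $O(\Delta)$ of $Z$. Those points have volume $O(\Delta^3)$. There are $O(1/\Delta)$ parts, so $S_n$ has volume $O(\Delta^2)$. Letting $\Delta\to0$ shows that it is null.

*Step 2: almost no solution tends to an undesired equilibrium $(Q_c,0)$ as $t\to\tau$.* Put $J_c=J_K(Q_c)$ and use $X=(s,\Psi)$ as local coordinates. Then

$$\dot s=J_c\big(\Psi-\alpha_1z(s)\big)+\mathcal R,\qquad\mathcal R=(J_K-J_c)\big(\Psi-\alpha_1z(s)\big).$$

The continuous function $\mathcal R$ has derivative $O(|\Psi|+|s|^\gamma)$ for $s\neq0$. Its Lipschitz constant on a ball about the origin therefore tends to zero with the radius.

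For two solutions in such a ball, denote differences by brackets and set

$$P=k_p[s]^{\mathrm T}J_c^{-1}[s]+|[\Psi]|^2.$$

The cross terms in $\dot P$ cancel. By (3), if the ball is small enough,

$$\tfrac12\dot P\le-k_p\alpha_1\gamma|[s]|^2-k_\omega\gamma|[\Psi]|^2+k_p[s]^{\mathrm T}J_c^{-1}[\mathcal R]\le0.$$

Let $S$ be the set of points from which some solution stays in the ball and tends to its center. For two such solutions $P\to0$, so $P(0)\ge0$. Since $J_c$ has a negative diagonal entry, one coordinate of $[X]$ is bounded by a constant times the norm of the other five. Thus $S$ lies in a Lipschitz graph and is null.

A solution that tends to $(Q_c,0)$ as $t\to\tau$ can be continued at rest if $\tau<\infty$. It therefore lies in $S$ at some rational time $t<\tau$. The time-$t$ flow is a diffeomorphism from $\{\tau>t\}$ onto its image. The corresponding initial states thus lie in a countable union of null sets.

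For (16), use $\mathcal V=\frac12k_p\kappa|y|^2+\frac12|\Phi|^2$. The term $\omega\times y$ contributes neither to $\dot{\mathcal V}$ nor to the divergence, and it vanishes at $y=0$. Step 1 applies unchanged, and the origin is the only equilibrium. ∎

## 5 Exact Accuracy of the FTS-PE

The main result gives matching upper and lower bounds in terms of the constants

$$\Gamma_1=\left(\frac{\gamma\,\alpha_1^{1-\gamma}(k_1+k_2)^{1-\beta}}{k_\omega}\right)^{1/\beta},\qquad\Gamma_2=\left(\frac{\gamma\,\alpha_2^{1-\gamma}}{k_\upsilon}\right)^{1/\beta}.$$

These are the values of $c_*^{-1/\beta}$ for the two channels.

**Theorem 1.** *Consider the estimator (6)–(8) with $p\in\,]1,2[$ and any positive gains. There is an open set $\mathcal O\subset\mathrm{SE}(3)\times\mathbb R^6$ of initial states $(h,\varphi)$, which contains $(I,0)$ and has a null complement, with the following property.*

*For each compact $\mathcal K\subset\mathcal O$ and each $\eta\in\,]0,1[$, there are $T,C,\bar\epsilon>0$ such that, if $\epsilon_1,\epsilon_2,\rho\le\bar\epsilon$ and $0\le\mu\le\rho$, then statements (a) and (b) hold. They hold for $i=1,2$, for every motion, for every solution starting in $\mathcal K$, and at all $t\ge T$ at which that solution is defined.*

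*(a) For all noise satisfying (4),*

$$\mathcal E_i(t)\le(1+\eta)\Gamma_i\epsilon_i^{1/\beta}+C\rho,\qquad\mathcal W_i(t)\le C(\epsilon_i+\rho^\beta).$$

*(b) If, in addition, $\delta_\Omega=\epsilon_1R^{\mathrm T}\mathbf e_3$ and $\delta_\nu+\delta_\Omega\times\bar a=\epsilon_2R^{\mathrm T}\mathbf e_3$, then*

$$\mathcal E_i(t)\ge(1-\eta)\Gamma_i\epsilon_i^{1/\beta}-C\rho.$$

For a body at rest, the velocity noise in (b) is a constant bias.

**Proof.** *Step 1: the set $\mathcal O$.* Call an initial state *captured* if it has a neighborhood $U$ with this property: for every neighborhood $\mathcal N$ of $(I,0)$, there is a time after which all solutions from $U$ lie in $\mathcal N$, provided that $\epsilon_1,\epsilon_2,\rho$ are small enough. Let $\mathcal O$ be the set of captured states. It is open by definition.

In this step, Lemma 1 is used with $\eta=1/8$. Applying it to the attitude channel and then to the position channel, with $r_*$ small, shows that $(I,0)\in\mathcal O$.

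Now take an attitude initial state for which Lemma 2 holds, and let $\omega^0(t)$ be the resulting noise-free signal $\omega$. Take a position initial state for which Lemma 2 holds with input $\omega^0$. We show that the combined state is captured.

Let $\mathcal U_2$ be a neighborhood given by Lemma 1 for the position channel, under the bound $|\omega|\le1+\sup|\omega^0|$. The noise-free position trajectory lies in $\mathcal U_2$ at some time $t_2$, with $y\ne0$ and $\Phi\ne0$ on $[0,t_2]$. Near this arc, the noise-free equations are Lipschitz in the state and in $\omega$. For small $\rho$ the guard is inactive there, and the noise changes the equations by $O(\epsilon_2+\rho)$. By Gronwall's inequality, there is $\vartheta\in\,]0,1[$ such that the perturbed position state also lies in $\mathcal U_2$ at $t_2$, whenever its initial deviation, the noise bounds and $\sup|\omega-\omega^0|$ are at most $\vartheta$.

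For the attitude channel, choose $r_0$ so small that (12) implies $|\omega|\le\vartheta/2$. Choose $t_1<\tau$ such that the noise-free attitude state lies in $\mathcal U(r_0)$ at $t_1$ and $|\omega^0|\le\vartheta/2$ from then on. Apply the same Gronwall argument on $[0,t_1]$. For nearby initial states and small noise, it gives $|\omega-\omega^0|\le\vartheta$ on this interval and places the attitude state in $\mathcal U(r_0)$ at $t_1$. Lemma 1 then gives $|\omega-\omega^0|\le\vartheta$ at all later times.

Lemma 1 now applies to the two channels from $t_1$ and $t_2$ onward, with $r_*$ as small as desired when the noise is small. Hence the state is captured. The map $(h,\varphi)\mapsto(Q,\Psi,y,\Phi)$, formed with the noise-free residuals, preserves measure. By Lemma 2 and Fubini's theorem, the closed complement of $\mathcal O$ is null.

*Step 2: upper bounds.* Choose $\eta_0\in\,]0,1/8]$ such that

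$$(1-4\eta_0)^{-1/\beta}\le1+\eta,\qquad(1-6\eta_0)^{1/\beta}\ge1-\eta.$$

Apply Lemma 1 with $\eta_0$ to both channels. Take the attitude radius $r_0\le\eta_0$ small enough that $|\omega|\le1$, and use this bound in the position channel. By compactness and Step 1, for small noise all solutions from $\mathcal K$ lie in both neighborhoods $\mathcal U(r_0)$ at a common time.

In channel $i$, write $\epsilon=\epsilon_i$ and set

$$r_*=\max\Big\{\Big(\frac{\epsilon}{(1-4\eta_0)c_*}\Big)^{1/\beta},\ \frac\rho\theta\Big\}. \tag{17}$$

Then $r_*\le r_0$ if $\bar\epsilon$ is small. After a further time that does not depend on the noise, (12) gives $|x|\le r_*$ and $|v|\le Cr_*^\beta$. This proves (a). If (17) is zero, use all small positive $r_*$ instead.

*Step 3: lower bounds.* If the maximum in (17) is $\rho/\theta$, then (b) holds trivially with $C\ge1/\theta$. Otherwise $\epsilon>0$ and $c_*r_*^\beta\le2\epsilon$. The noise in (b) gives $d=\epsilon Q^{\mathrm T}\mathbf e_3$. Since $\mathcal E_1\le\eta_0$, we have $|d-\epsilon\mathbf e_3|\le\eta_0\epsilon$.

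Let $m=-\mathbf e_3^{\mathrm T}x$. In both channels $\Lambda\mathbf e_3=\lambda_+\mathbf e_3$, so $|\Lambda x|\ge\lambda_+|m|$. Therefore

$$-\mathbf e_3^{\mathrm T}f(x)\ge-c_*\max(m,0)^\beta. \tag{18}$$

Once $r=r_*$, (12) and (18) yield

$$\dot m\ge(1-5\eta_0)\epsilon-c_*\max(m,0)^\beta.$$

Hence $\dot m\ge\eta_0\epsilon$ whenever $m\le m_*:=\big((1-6\eta_0)\epsilon/c_*\big)^{1/\beta}$. As $|m|\le r_*$, the inequality $m\ge m_*$ holds after a time of at most $2r_*/(\eta_0\epsilon)\le4/(\eta_0c_*)$, and it persists. Since $|x|\ge m$, this proves (b). ∎

The question posed in the introduction can now be answered for the estimator as published.

**Corollary 1.** *Let $\mu=\rho=0$ and $\epsilon_1=\epsilon_2=\epsilon$, and let $\mathcal K\subset\mathcal O$ be a compact neighborhood of $(I,0)$. Then*

$$\sup\ \limsup_{t\to\infty}\mathcal E_i(t)=\big(\Gamma_i+o(1)\big)\,\epsilon^{\,p^2/(3p^2-6p+4)}\qquad\text{as }\epsilon\to0,$$

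*where the supremum is over motions, admissible noise, and solutions on $[0,\infty[$ that start in $\mathcal K$. The exponent is at most $4/3$, with equality only at $p=4/3$.*

**Proof.** By Theorem 1, it suffices to find one solution on $[0,\infty[$ for the noise in (b). Take a body at rest, exact points, and a guard $\mu>0$ much smaller than $\epsilon^{1/\beta}$. A guarded solution from $(I,0)$ exists for all time. Theorem 1, with $\rho=\mu$, shows that for $t\ge T$ it lies in $\mathcal K$ and has $|s|,|y|>\mu$. Its tail therefore solves the unguarded equations. The last claim follows from $\beta=\frac34+(\gamma-\frac12)^2$. ∎

**Remark 1.** The constants $\Gamma_i$ do not involve $k_p$ or $\kappa$. They decrease with $k_\omega,k_\upsilon$, but *increase* with $\alpha_1,\alpha_2$ and with $k_1+k_2$. A guard $\mu=o(\epsilon^{1/\beta})$ changes neither the exponent nor the constants.

**Remark 2.** Corollary 1 of Hashkavaei et al. (2026) asserts convergence to a prescribed neighborhood under an inequality on the gains. In the notation of that paper, the right side of the inequality vanishes for $\Psi_{\max}=2\epsilon_\omega/p$ and $\Phi_{\max}=2(\epsilon_\upsilon+\bar q_{\max}\epsilon_\omega)/p$. It would then give arbitrarily small pose errors under a fixed bias, contrary to Theorem 1(b). Its proof omits the terms $-d_i$ in (9). In particular, gyro noise adds the singular term $-\alpha_1G(s)Jd_1$ to $\dot\Psi$. The noise-free almost global convergence asserted in that paper is confirmed by the case $\epsilon_i=\rho=0$ of Theorem 1.

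## 6 Finite Escape and a Nonsingular Realization

### 6.1 Finite Escape under Point Cloud Noise

Near a half-turn, $J$ has a negative direction, and the singular term amplifies $\omega$ along it. The next result shows that, for $\mu=0$, no positive noise bound is safe for all initial states in $\mathcal O$.

**Proposition 1.** *Let $\mu=0$, $\rho>0$ and $\ell_q=\max_i|q_i-\bar q|$. Suppose that $Q(0)$ is at an angle less than $\rho/\ell_q$ from $Q_c=\operatorname{diag}(1,-1,-1)$, and that $\mathbf e_1^{\mathrm T}\omega(0)\ne0$. For every sufficiently small $t_*>0$, there is point cloud noise bounded by $\rho$ for which, with exact velocities, the attitude equations have a solution with $|\omega(t)|\to\infty$ as $t\to t_*$.*

**Proof.** Put $\lambda=k_2+k_3$, and define $m(t)\in\,]0,\pi/2[$ for $0\le t<t_*$ by

$$\alpha_1\gamma\lambda^\gamma(\sin m)^{\gamma-1}\cos m=\frac1{2(t_*-t)}.$$

Then $\sup m\to0$ as $t_*\to0$. Let $Q_m=\exp((\pi+m)\mathbf e_1^\times)$, and solve (6) with the prescribed signals

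$$s=s_K(Q_m)=-\lambda\sin m\,\mathbf e_1,\qquad J=J_K(Q_m).$$

The matrix $J$ is block diagonal, with first entry $-\lambda\cos m$. Its other block is close to $\operatorname{diag}(k_1-k_3,k_1-k_2)>0$. The component of $\omega$ orthogonal to $\mathbf e_1$ therefore has nonincreasing norm. The first component obeys

$$\dot\omega_1=\frac{\omega_1}{2(t_*-t)}+O(1+|\omega_1|),$$

with a constant independent of $t_*$. Hence $w=\omega_1\sqrt{1-t/t_*}$ satisfies $|\dot w|\le C(1+|w|)$. For small $t_*$ it stays within $|\omega_1(0)|/2$ of $\omega_1(0)$. It follows that $|\omega|\to\infty$, while $\int_0^{t_*}|\omega|\,dt\le Ct_*$.

Let $Q$ solve $\dot Q=Q\omega^\times$, and set $\tilde R=Q_mQ^{\mathrm T}$. For small $t_*$, the angle of $\tilde R$ stays below $\rho/\ell_q$. The measurements $a_i^m=\bar a+R^{\mathrm T}\tilde R^{\mathrm T}(q_i-\bar q)$ then satisfy (4). They give $L\hat R^{\mathrm T}=KQ_m$, so they produce the prescribed $s$ and $J$. ∎

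### 6.2 A Realization without the Singular Term

The singular term is the derivative of a measured quantity, evaluated with the noise-free model. As in reduced-order observers (Luenberger, 1971), that quantity can be absorbed into the state. We integrate $\Psi$ and $\Phi$, and compute $\omega$ and $u$ algebraically:

$$\begin{aligned}\dot\Psi&=-k_ps-k_\omega z(\Psi),&\omega&=\Psi-\alpha_1z(s),\\ \dot\Phi&=-k_p\kappa y^m-k_\upsilon z(\Phi),&u&=\Phi-\alpha_2z(y^m).\end{aligned} \tag{19}$$

The pose is still updated by (8), with $\upsilon=u-\omega\times\bar q$. The gains, the measurements and the state dimension are unchanged. Without noise, the errors obey (15) and (16). By Lemma 2, this realization and the unguarded FTS-PE then have the same trajectory from almost every initial state.

**Theorem 2.** *For any bounded noise and any initial state, the estimator (8), (19) has solutions, and all of them extend to $[0,\infty[$. Theorem 1 holds for this estimator, with initial states $(h,\Psi,\Phi)$, with $\beta$ replaced by $\gamma$, with $\mathbf e_3$ replaced by $\mathbf e_1$, and with $\Gamma_1,\Gamma_2$ replaced by*

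$$\tilde\Gamma_1=\frac{\alpha_1^{-1/\gamma}}{k_2+k_3},\qquad\tilde\Gamma_2=\alpha_2^{-1/\gamma}.$$

*Its sharp exponent is therefore $1/\gamma=p/(2-p)$.*

**Proof.** The equations are continuous in the state. Since $s$ is bounded, so are $\Psi$ and $\omega$. The equations for $(y,\Phi)$ then have linear growth, which proves the first claim.

We next establish the counterpart of Lemma 1. Each channel satisfies (10), with

$$v=\psi-\alpha z(\sigma),\qquad|\dot\psi+kz(\psi)|\le C_0|\sigma|,$$

where $\psi$ is $\Psi$ or $\Phi$. Redefine $f(x)=-\alpha z(\Lambda x)$ and $c_*=\alpha\lambda_-^\gamma$. Assume that $\epsilon\le(1-4\eta)c_*r_*^\gamma$ and $\rho\le\theta r_*$. Let $r$ decrease from $r_0\le\bar r\le\theta$ to $r_*$ according to $\dot r=-\theta r^\beta$, and then stay constant.

The norm $N=(x^{\mathrm T}\Lambda x/\lambda_-)^{1/2}$ satisfies $|x|\le N$ and $|\Lambda x|\ge\lambda_-N$. Consider the region

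$$N<r,\qquad|\psi|<\tfrac12\eta c_*r^\gamma.$$

In it, $|\sigma-\Lambda x|\le C\theta r$. For small $\theta$ and $\bar r$, the Hölder continuity of $z$ then gives (12) with $r^\gamma$ in place of $r^\beta$. Consequently,

$$\lambda_-N\dot N\le|\Lambda x|\big(-c_*N^\gamma+(1-2\eta)c_*r^\gamma\big).$$

If $N^\gamma\ge(1-\eta)r^\gamma$, this gives $\dot N\le-\eta c_*r^\gamma<\dot r$ for small $\theta$. If $|\psi|\ge\frac14\eta c_*r^\gamma$, then (1) gives

$$\tfrac d{dt}\big(|\psi|-\tfrac12\eta c_*r^\gamma\big)\le-c_1r^{\gamma^2}+Cr+C\theta r^{\gamma^2}<0$$

for small $\theta$ and $\bar r$. The region is therefore invariant.

Steps 1–3 of the proof of Theorem 1 use only this invariance property, Lemma 2, Gronwall's inequality away from $Z$, and (18). Lemma 2 and the Gronwall argument apply as before. Since $\Lambda\mathbf e_1=\lambda_-\mathbf e_1$, the quantity $m=-\mathbf e_1^{\mathrm T}x$ satisfies

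$$-\mathbf e_1^{\mathrm T}f(x)=-\alpha\lambda_-|\Lambda x|^{\gamma-1}m\ge-c_*\max(m,0)^\gamma,$$

which replaces (18). The three steps now give the result, with $\tilde\Gamma_i=c_*^{-1/\gamma}$. ∎

## 7 Comparison of the Two Realizations

Table 1 lists the exponents. Its first column is the value of $p$ used in the simulations of Hashkavaei et al. (2026).

| | $p=13/11$ | $p=4/3$ | $p=3/2$ | $p=9/5$ | $p\to2$ |
|---|---|---|---|---|---|
| FTS-PE, $1/\beta$ | $169/133$ | $4/3$ | $9/7$ | $81/73$ | $1$ |
| Realization (19), $1/\gamma$ | $13/9$ | $2$ | $3$ | $9$ | $\infty$ |

*Table 1. Sharp exponent of the pose error as a function of the velocity noise bound.*

The realization (19) has the better pose exponent for every $p$. However, its velocity error bound under point cloud noise is of order $\rho^\gamma$, against $\rho^\beta$ for the FTS-PE. No estimator can avoid this exchange. The proof uses indistinguishable signals, as in lower bounds for differentiators (Levant, 1998).

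**Proposition 2.** *Consider any estimator with a fixed initial state that is driven only by the measurements and produces estimates on $[0,\infty[$ with $\dot{\hat{\mathrm g}}=\hat{\mathrm g}\hat\xi^\vee$. Let $\epsilon,\rho>0$. Suppose that $\limsup_{t\to\infty}|b-\hat b|\le\rho/2$ for every pure translation from $\mathrm g(0)=I$ with speed at most $\epsilon$, when the points and $\Omega$ are exact and $|\delta_\nu|\le\epsilon$. Then, for a body at rest with exact velocity measurements, some point cloud noise bounded by $\rho$ gives an estimate with*

$$\operatorname*{ess\,lim\,sup}_{t\to\infty}|\nu-\hat\nu|\ge\epsilon/\pi.$$

**Proof.** Let $b^0(t)=\rho\sin(\epsilon t/\rho)\mathbf e_1$. In the first scenario, the pose is $(I,b^0(t))$, the points are exact, and $\delta_\nu=-\dot b^0$. In the second, the body rests at the identity, the velocities are exact, and every point has noise $-b^0(t)$. Both give $a_i^m=q_i-b^0(t)$ and $\xi^m=0$, so they admit the same estimates.

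By the hypothesis applied to the first scenario, $\hat b$ moves at least $\rho-o(1)$ between consecutive extrema of $b^0$. These are $\pi\rho/\epsilon$ apart in time. Since $|\hat\nu|=|\dot{\hat b}|$, and $\nu=0$ in the second scenario, the claim follows. ∎

A position guarantee $\Gamma\epsilon^a$ thus forces a velocity error of at least $(\rho/2\Gamma)^{1/a}/\pi$. The bounds in Theorems 1 and 2 match this order, with $a=1/\beta$ and $a=1/\gamma$ respectively. As $p$ varies, the FTS-PE covers only the range $1<a\le4/3$ of this trade-off, whereas (19) covers every $a>1$.

## 8 Conclusion

The singular term of the FTS-PE changes its effective fractional power near zero error from $\gamma$ to $1-\gamma+\gamma^2$. Its small-noise pose accuracy therefore has the best order at $p=4/3$, and that order deteriorates on either side. Integrating $\Psi$ and $\Phi$ in place of the velocity corrections restores the power $\gamma$ and excludes finite escape. For both realizations, the leading constants were found exactly, and the bounds hold from almost every initial state once the noise is small enough.

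These results are asymptotic. At a fixed noise level, the best $p$ also depends on the gains and on the point cloud noise. Sampled measurements, stochastic noise, and the variant without translational velocity measurements are left for future work.
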